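# The Broadcast Cost of Real-Time Valley Filling: Nearly Tight Bounds for Deferrable Loads with Few Usable Slots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan, Wierman, Topcu, Chen and Low gave a real-time controller for deferrable loads whose expected load variance over $T$ slots, under random arrivals, is of order $\ln T/T$ as long as valley filling remains possible. It broadcasts vectors of length up to $T$ in every slot, and they asked whether achievability of valley filling can be used to save communication. We show that in the worst case almost a full vector per slot is needed. Normalize the flexible energy to at most one unit per slot on average. For every $1\le B\le cT$ there is an instance in which valley filling is achievable in real time, yet every protocol that broadcasts $B$ bits per slot adds $\Omega(1/B)$ to the variance. Keeping the order $\ln T/T$ therefore takes $\Omega(T/\ln T)$ bits per slot, while $O(\ln T)$ suffice for a utility that knows the future.

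For loads that divide their energy freely among at most $k$ slots, with $k$ fixed, we determine the trade-off up to logarithmic factors when $B$ is at least logarithmic and the utility's computation is unlimited. It is $1/B$ for $k\ge3$ and $\min\{1/B,\,T^2/B^4\}$ for $k=2$. For interval windows with rate limits we prove a lower bound of order $B^{-4}$, without a matching upper bound.

## Keywords

Deferrable load control; Valley filling; Coordination complexity; Lower bounds

## 1. INTRODUCTION

A utility that flattens demand with many small loads cannot easily instruct them one at a time. In decentralized load control it broadcasts a common signal, and each load combines that signal with its own constraints. The length of the signal is then a basic cost of the scheme.

When all loads are known in advance, this cost is well understood. Iterated price broadcasts converge to an optimal schedule [10], and a fully informed coordinator needs to send only one regularized price per time slot for the whole horizon [6].

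Real-time control has appeared to be much more expensive. The shrinking-horizon algorithm of Gan et al. [11] re-solves the problem in each of the $T$ slots, and each iteration broadcasts a price for every remaining slot. This amounts to at least order $T^2$ numbers in all. Its analysis assumes *t-valley-filling*: at every slot, the remaining load can be planned to be flat. Under that assumption the target aggregate load is a single explicit number per slot, so most of the broadcast looks redundant. The first open question in [11] is whether achievability of t-valley-filling allows communication and computation to be reduced.

*Summary and contributions of this paper.*

**Our goal is to determine how many bits a utility must broadcast when t-valley-filling is achievable.** We measure a protocol by its *excess*, the expected variance that it adds to the value computed in [11]. Flexible energy is at most one unit per slot on average. The utility sees every arrival for free and has unlimited computation. There are three contributions.

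First, we answer the communication question negatively in the worst case (Section 4). For $1\le B\le cT$, a rate of $B$ bits per slot can force excess $\Omega(1/B)$, even if no flexible load has more than three usable slots. Staying within a constant factor of the variance in [11] can thus require $\Omega(T/\ln T)$ bits per slot. This is exponentially more than a clairvoyant utility needs. A weaker polynomial bound holds when the flexible loads have interval windows and constant rate limits, as electric vehicles do.

Second, we show that $1/B$ is the right order, up to logarithmic factors, for loads that divide their energy freely among a fixed number $k\ge3$ of slots (Theorem 2). Such a load decides several times, so it needs to know the option value of waiting. We show that these option values can be learned online almost as cheaply as $T$ ordinary prices.

Third, we find a different law for two-slot loads (Theorems 1 and 4). Up to logarithmic factors, the optimal excess is $1/B$ until $B=T^{2/3}$ and $T^2/B^4$ from there to $B=cT$.

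The table gives the worst-case rate needed for excess $\ln T/T$. Tildes hide powers of $\ln T$.

| Utility | Flexible loads | Bits per slot |
|---|---|---|
| clairvoyant | arbitrary | $O(\ln T)$, by the method of [6] |
| real-time | two-slot | $\tilde\Theta(T^{3/4})$ |
| real-time | $k$-slot, fixed $k\ge3$ | $\tilde\Theta(T)$ |
| real-time | interval | $\tilde\Omega(T^{1/4})$ |

*Related work.*

The closest work is the coordination complexity of Cummings et al. [6]. Their coordinator knows the whole instance, and they show that for many-to-one matching the broadcast length is, up to logarithms, the number of goods. Here the goods are time slots, and our results show that this conclusion fails for a coordinator who learns the instance gradually. Advice complexity [8] also assumes an adviser who knows the future. Sequential empirical coordination [16] has a causal sender, but concerns a fixed horizon and a growing number of agents.

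Within demand response, [5] proves concentration for the algorithm of [11] without restricting communication. Low-rate broadcast schemes for a shared capacity limit appear in [14, 17], and quantization for static quadratic scheduling is studied in [3]. It is known that causality can make a feasible supply impossible to allocate [7, 15]. In our instances a real-time controller does achieve valley filling, and the only obstacle is the broadcast.

Several ideas in the proofs are borrowed. The three-slot bound uses the "unbalancing lights" choice of signs [1] and is close in spirit to the lower bound for cut sketches [2]. Lemma 3 is a form of the standard guessing bound [6, 8]. The upper bounds use gradient descent and exponential weights [4, 18], chaining [9], description of a function by a learner's mistakes [12], and a comparison argument like that for divisible sandpiles [13].

## 2. MODEL OVERVIEW AND NOTATION

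We use the model of [11] and add a count of the broadcast bits. Throughout, $\|\cdot\|$ is the Euclidean norm and $T\ge2$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

### 2.1 Base load and deferrable loads

The base load is $b(t)=\bar b(t)+\sum_{\tau\le t}e(\tau)f(t-\tau)$, where each error $e(\tau)$ has variance $\sigma^2$. Finitely many loads arrive over slots $1,\dots,T$. Load $n$ must choose a schedule with

$$0\le\underline p_n(t)\le p_n(t)\le\overline p_n(t),\qquad \sum_t p_n(t)=P_n .$$

Its *window* is the set of slots with $\overline p_n(t)>0$. A load becomes known on arrival, which is at or before the first slot of its window. We distinguish three kinds:

- A *rigid* load has only one feasible schedule. All other loads are *flexible*.
- A *$k$-slot* load may divide its energy arbitrarily within a window of at most $k$ slots.
- An *interval* load has a window of consecutive slots starting at its arrival, lower bound zero, and a constant upper bound on that window.

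The energies $a(t)$ arriving in the slots are i.i.d. with mean $\lambda$ and variance $s^2$. Let $\mathcal F_t$ be the history of errors and arrivals through slot $t$. We assume that $e(t)$ and $a(t)-\lambda$ are uncorrelated and have mean zero given $\mathcal F_{t-1}$. As in [11], the shapes of the loads are otherwise unrestricted.

An *instance* is the joint law of these data. To fix the scale, **the flexible loads have total energy at most $T$.**

The aggregate load is $d=b+\sum_np_n$, and the objective is

$$V(d)=\frac1T\sum_t\Big(d(t)-\frac1T\sum_\tau d(\tau)\Big)^2 .$$

A schedule is *real-time* if its decisions at slot $t$ depend only on $\mathcal F_t$ and independent coins.

### 2.2 Achievability of t-valley-filling

At slot $t$, the problem ODLC-t of [11] plans the remaining energy of the known loads together with a pseudo load $q$. The pseudo load stands for future arrivals, has $q(t)=0$, and has total energy $\lambda(T-t)$. The utility may set bounds on $q$; the default is $q\ge0$. The objective is the variance of the predicted aggregate load over $t,\dots,T$.

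An instance is *achievable* if there is a real-time *reference schedule* $p^*$ whose decision at every slot $t$ extends to a solution of ODLC-t with constant predicted aggregate load. By [11, Appendix A], its aggregate load $d^*$ satisfies

$$d^*(t)-d^*(t-1)=\frac{a(t)-\lambda+F(T-t)e(t)}{T-t+1},\qquad F(t)=\sum_{\tau=0}^tf(\tau),\tag{1}$$

and, by [11, Theorem 2], its expected variance is

$$V^*=\frac{s^2}{T}\sum_{t=2}^T\frac1t+\frac{\sigma^2}{T^2}\sum_{t=0}^{T-1}F^2(t)\frac{T-t-1}{t+1}.\tag{2}$$

The *excess* of a schedule is $\mathbf E V(d)-V^*$. It equals the mean squared tracking error, as shown in Section A.1.

LEMMA 1. *In an achievable instance, every real-time schedule has excess $\mathbf E\|d-d^*\|^2/T$.*

### 2.3 The broadcast problem

In a *protocol*, the utility knows the law of the instance and observes $\mathcal F_t$ at slot $t$. It then broadcasts a binary word from a prefix-free set, which may depend on earlier words and shared randomness. Each load chooses $p_n(t)$ from its own specification, all words broadcast since slot 1, and the shared randomness. Every load must meet its constraints.

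The protocol has *rate $B$* if it broadcasts at most $BT$ bits in every run. Since the utility can simulate the replies of the loads, this covers multi-round negotiations with an unlimited uplink.

Let $\Delta_k(T,B)$ be the supremum, over achievable instances with rigid and $k$-slot loads, of the infimum of the excess over protocols of rate $B$.

## 3. ALGORITHM DESIGN

By Lemma 1, a protocol only has to reproduce $d^*$. The individual loads need not follow $p^*$.

### 3.1 Coordination without uncertainty

If the utility knows the future, one price vector is enough. The following is an application of the regularization method of [6]. Section A.2 gives the short proof.

PROPOSITION 1 (after [6]). *Let $0<\epsilon<1$. For arbitrary loads in an achievable instance, a utility that knows the whole realization at slot 1 can ensure $\|d-d^*\|^2/T\le\epsilon$ at rate $O(\ln(T/\epsilon))$.*

### 3.2 Real-time coordination of two-slot loads

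**Algorithm definition:** The utility keeps the vector $z$ of errors committed so far, and the loads keep a coarse copy $\hat z$. Energy is deferred to the slots where $z$ is lowest.

**Protocol 1.** Fix an integer $1\le M\le T$. Let $\delta=1/M$ and $z=\hat z=0$.

At slot $t$, let $w_u$ be the energy of the loads with window $\{t,u\}$, $u>t$, and let $x_u^*$ be the part that $p^*$ defers. Consider only $u$ with $w_u>0$. Deferring $x_u\in[0,w_u]$ moves $z(u)$ to $z(u)+x_u-x_u^*$. Let $J_u$ be the interval of these values.

(i) Find $\theta\in[\min z,\max z]$ such that the points $z'(u)\in J_u$ nearest to $\theta$ satisfy $\sum_uz'(u)=\sum_uz(u)$. Broadcast a nearest multiple $\hat\theta$ of $\delta$.

(ii) Call $u$ *heavy* if $w_u>\delta$. Otherwise call it *near* if $|\hat z(u)-\hat\theta|\le2\delta$, and *far* if not.

(iii) For each heavy $u$, broadcast $u$ and the fraction $x_u/w_u$ that gives $z'(u)$. Do the same for the near $u$ if there are at most $M$ of them. If there are more, broadcast one common fraction that preserves their total deferred energy.

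(iv) Loads with far $u$ defer everything if $\hat z(u)<\hat\theta$, and nothing otherwise.

(v) Update $z$. Wherever $|z(u)-\hat z(u)|>\delta$, broadcast a nearest multiple of $\delta$ to $z(u)$ as the new $\hat z(u)$.

Fractions are rounded to multiples of $T^{-3}$ for broadcast, while $z$ is updated with the exact ones.

**Performance guarantee:** The following theorem is proven in Section A.3.

THEOREM 1. *For $C\ln T\le B\le T$,*
$$\Delta_2(T,B)\le C\min\Big\{\frac{\ln T}{B},\ \frac{T^2\ln^4T}{B^4}\Big\}.$$

The second bound arises because errors can spread only where more than $M$ of them are crowded together.

### 3.3 Real-time coordination of k-slot loads

With three or more slots, a deferred load still has a choice, so one price per slot no longer describes the value of waiting.

**Algorithm definition:** Let $\mathcal I$ be the set of nonempty windows of size at most $k$, and let $\mathbf 1_I$ be the unit vectors of $\mathbb R^{\mathcal I}$. A *predictor* is a fixed rule that turns a list of vectors from the $\ell_1$ unit ball into an estimate $\hat v\in\mathbb R^{\mathcal I}$. The loads treat $\hat v(I)$ as the price of having to run within $I$. The predictor is constructed in Section A.4.

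**Protocol 2.** Fix an integer $1\le M\le T^2$ and put $p^0=p^*$. In each slot $t$, run stages $j=1,\dots,k-1$ in order. Each stage has its own public copy of the predictor.

Stage $j$ concerns the flexible loads for which $t$ is the $j$-th slot of the window and not the last. Let $w_n$ be the remaining energy of such a load, $I_n$ the part of its window after $t$, and $x_n^\circ$ the amount that $p^{j-1}$ defers. Broadcast $L=\lceil M\sum_nw_n\rceil$ and repeat the following $L$ times.

(i) Load $n$ sets $\chi_n=1$ if $\hat v(I_n)<\hat v(\{t\})$, and $\chi_n=0$ otherwise. It defers the amount $w_n/L$ if $\chi_n=1$, and consumes it if not.

(ii) The utility computes
$$\nu=\frac M{2L}\sum_n(\chi_nw_n-x_n^\circ)(\mathbf 1_{I_n}-\mathbf 1_{\{t\}}),$$
which has $\|\nu\|_1\le1$. It broadcasts a random $\hat\nu\in\{0\}\cup\{\pm\mathbf 1_I\}$ with mean $\nu$. Everyone feeds $\hat\nu$ to the predictor.

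The schedule $p^j$, with aggregate load $d^j$, is simulated by the utility. It minimizes $\mathbf E\|d^j-d^{j-1}\|^2$ among real-time schedules that use the coins of stages $1,\dots,j$ and agree with the protocol in the first $j$ slots of each window. Thus $p^{k-1}$ is what the loads actually do.

**Performance guarantee:** The following theorem is proven in Section A.4. We do not claim that the protocol is computationally efficient.

THEOREM 2. *For every $k\ge2$ and $C_k\ln T\le B\le T^2$,*
$$\Delta_k(T,B)\le C_k\frac{(\ln T)^{3k-2}}{B}.$$

## 4. PERFORMANCE LIMITS

We now turn to two questions:

(i) Can any protocol do substantially better than those of Section 3?

(ii) How much more must a real-time utility broadcast than a clairvoyant one?

*Lower bounds on the excess.*

In each of the next three theorems, $s\ge0$ is arbitrary and $1\le B\le cT$. The instance is achievable, has $\sigma=0$ and arrival variance $s^2$, and also contains rigid loads. In particular, $V^*\le s^2\ln T/T$. The protocol may be designed for the instance.

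THEOREM 3. *There is such an instance, whose flexible loads are three-slot loads, on which every protocol of rate $B$ has excess at least $c/B$.*

THEOREM 4. *There is such an instance, whose flexible loads are two-slot loads, on which every protocol of rate $B$ has excess at least $c\min\{1/B,\ T^2/B^4\}$.*

THEOREM 5. *There is such an instance, whose flexible loads are interval loads, on which every protocol of rate $B$ has excess at least $c/B^4$.*

The proofs are in Sections A.6–A.8. In each, a batch of order $B$ loads arrives in each of many slots. Whether a load should run at once depends on whether another load has just booked one of its later slots. The utility sees this but cannot tell the whole batch, so a constant fraction of the decisions are wrong.

The main work is to show that these mistakes neither cancel nor can be repaired later. We do so by constructing random prices under which every mistake is costly in expectation. Two lemmas, proven in Section A.5, are common to all three arguments.

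Let $T_0=\lfloor T/2\rfloor$. A *core* is a random set of loads with windows in $\{1,\dots,T_0\}$ and finitely many possible outcomes, together with a deterministic real-time schedule $p^*$. We require that at most 2 units of energy arrive per slot, and that no feasible schedule draws more than 4 in any slot.

LEMMA 2. *For every core and $s\ge0$, one can add rigid loads and a deterministic base load to obtain an achievable instance with reference schedule $p^*$ and arrival variance $s^2$. The loads added at slot $t$ depend only on the core arrivals through $t$ and on independent noise.*

LEMMA 3. *Suppose that $m$ loads, with specifications determined by the past and $\overline p_j(t)>0$, arrive at slot $t$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, independent of the past and of the shared randomness. Define the mistake of load $j$ by*
$$\omega_j=\big|\,p_j(t)/\overline p_j(t)-\mathbf 1[\xi_j=1]\,\big| .$$
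*If the word broadcast at $t$ has length $\ell_t$, then $\mathbf E\sum_j\omega_j\ge 3m/8-\mathbf E\ell_t$.*

With unrestricted communication, the algorithm of [11] itself can handle the first two instances, as shown in Section A.9.

PROPOSITION 2. *On the instances of Theorems 3 and 4, the bounds on the pseudo load can be chosen from $\mathcal F_t$ so that every optimal solution of ODLC-t begins with $p^*(t)$. With these bounds the algorithm of [11], run to convergence, has zero excess.*

*The cost of operating in real time.*

Theorems 1–4 combine into the following characterization.

COROLLARY 1. *Fix $k\ge3$. For $C_k\ln T\le B\le cT$,*
$$\Delta_2(T,B)=\tilde\Theta\big(\min\{1/B,\ T^2/B^4\}\big),\qquad \Delta_k(T,B)=\tilde\Theta(1/B).$$
*The least rate that guarantees excess at most $\ln T/T$ is $\tilde\Theta(T^{3/4})$ for two-slot loads and $\tilde\Theta(T)$ for $k$-slot loads.*

By Proposition 1, $O(T\ln T)$ bits in total reproduce $d^*$ to this accuracy once the realization is known. The additional factor of nearly $T$ is the cost of keeping the waiting loads ready for every future that may still occur.

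## 5. CONCLUDING REMARKS

Achievability of t-valley-filling reduces the target to one number per slot, but dividing that target among the loads can still take almost $T$ bits per slot. For loads with a bounded number of freely usable slots, we have determined the trade-off between rate and variance up to logarithmic factors.

Our lower bounds are worst-case statements. The hard instances have no spare flexibility, and their rigid loads are correlated with earlier arrivals. They do not rule out cheap coordination of fleets with ample slack. Three questions remain open: the correct exponent for interval loads, whether the $1/B$ law persists for windows of unbounded size, and whether the guarantee of Protocol 2 can be attained efficiently.

# APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

The vector $z=d-d^*$ is bounded and sums to zero, so
$$V(d)=V(d^*)+\tfrac2T\langle d^*,z\rangle+\tfrac1T\|z\|^2 .$$
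By (1), $d^*$ is a martingale. Since $z$ is adapted, $\mathbf E\langle d^*,z\rangle=\mathbf E\big[d^*(T)\sum_tz(t)\big]=0$. ■

### A.2 Proof of Proposition 1

Sums run over flexible loads. Let $\eta=\epsilon/4$, and let $p$ minimize
$$\Big\|\sum_n(p_n-p_n^*)\Big\|^2+\eta\sum_n\|p_n\|^2/P_n$$
over feasible schedules. The value at $p^*$ is at most $\eta T$, so $g=\sum_n(p_n-p_n^*)$ has $\|g\|^2\le\eta T$. By the first-order conditions, $p_n$ is the projection of $-P_ng/\eta$ onto the feasible set of load $n$.

Broadcast each coordinate of $g$ to within $\eta^2/T$, and let the loads project. Projections are nonexpansive, so rounding moves the aggregate by at most $\eta\sqrt T$. Hence $\|d-d^*\|\le2\sqrt{\eta T}$. ■

### A.3 Proof of Theorem 1

The level $\theta$ in step (i) exists by continuity, because $z(u)\in J_u$. For a far $u$ we have $|\hat z(u)-\hat\theta|\ge3\delta$, while $J_u$ lies within $2\delta$ of $\hat z(u)$. So step (iv) produces exactly $z'(u)$.

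The total deferred energy equals that of $p^*$, so the decisions at slot $t$ add no error to slot $t$. Without rounding, the final $z$ is therefore $d-d^*$. Rounding changes $d$ by at most $2T^{-2}$ in $\ell_1$, which is negligible below.

*Rate.* The $w_u$ sum to at most $T$ over the horizon, so there are at most $MT$ heavy items. At most $MT$ near items are announced individually. Each update of $\hat z(u)$ requires $z(u)$ to have moved by $\delta/2$, so there are at most $2MT$ updates. Each item takes $O(\ln T)$ bits, and the rate is $O(M\ln T)$.

*The two moves.* Write the change in a slot as $z\to z'\to z''$, where $z''=z'$ unless a common fraction is used. For every convex $\phi$,
$$\sum_u\phi(z'(u))\le\sum_u\phi(z(u)).\tag{3}$$
Indeed, the sum of the coordinates is preserved, so we may subtract a linear function and assume that $\phi$ is minimal at $\theta$. Each $z'(u)$ lies between $\theta$ and $z(u)$, which gives (3).

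When a common fraction is used, the second move involves more than $M$ near coordinates and no others. It preserves their sum, and they lie in $H=[\hat\theta-4\delta,\hat\theta+4\delta]$ both before and after it.

*First bound.* We have
$$\|z''\|^2-\|z'\|^2=\sum_u\big(z''(u)-z'(u)\big)\big(z''(u)+z'(u)-2\hat\theta\big)\le8\delta\sum_uw_u .$$
With (3), the final vector satisfies $\|z\|^2\le8T/M$.

*Second bound.* Put $\eta=16T/M^2$ and
$$\Phi_z(y)=\sum_{u=1}^T(z(u)-y)^+,\qquad \Psi(y)=\frac{M^2}{32}\int_{-\eta}^{\eta}(x-y)^+\,dx .$$
The measure defining $\Psi$ has mass $T$ and mean zero. We claim that $\Phi_z\le\Psi$ at all times. This holds initially by Jensen's inequality, and the first move preserves it by (3).

The second move changes $\Phi$ only on $H$. If it broke the claim, $\Phi_{z''}-\Psi$ would have a global maximum at some $y\in H$. Take central second differences at $y$ with step $h=16\delta$. That of $\Phi_{z''}$ is
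$$\sum_u\big(h-|z''(u)-y|\big)^+>M\cdot8\delta=8,$$
and that of $\Psi$ is at most $M^2h^2/32=8$. This is impossible at a maximum, so the claim holds.

Since $\Psi(\eta)=0$, we get $z\le\eta$. Since $\Psi(-\eta)=T\eta=\sum_u(z(u)+\eta)$, we get $z\ge-\eta$. Hence $\|z\|^2/T\le256T^2/M^4$.

Choose $M$ of order $B/\ln T$ and apply Lemma 1. ■

### A.4 Proof of Theorem 2

Let $\hat v_i$ be the output of a predictor after inputs $\mu_1,\dots,\mu_{i-1}$. For $\gamma>0$ and $v\in\mathbb R^{\mathcal I}$, define
$$\mathrm{Reg}_\gamma(v)=\sup\sum_{i=1}^N\big(\langle v-\hat v_i,\mu_i\rangle-\gamma\big),$$
where the supremum is over all $N\ge0$ and all inputs with $\|\mu_i\|_1\le1$. All predictors below are continuous in their inputs.

A *price process* is a process $g$, adapted to some filtration $(\mathcal G_t)$, with $|g(t)|\le T^2$ and $\mathbf E\|g\|^2\le1$. Its *value* $v\in\mathbb R^{\mathcal I}$ is given by
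$$v(\{u\})=g(u),\qquad v(I)=\min\big\{g(u),\ \mathbf E[v(I\setminus\{u\})\mid\mathcal G_u]\big\},\quad u=\min I .\tag{4}$$
By backward induction, $v(I)$ is the least conditional expected cost of placing one unit of energy in $I$ in real time.

LEMMA 4. *There is $A\ge1$ with $A^2\le C_k(\ln T)^{3k-3}$ such that, for every $\gamma\ge T^{-2}$, a single predictor satisfies $\mathbf E\,\mathrm{Reg}_\gamma(v)\le A^2/\gamma$ for the value $v$ of every price process.*

*Proof.* Let $v^j$ equal $v$ on windows of size at most $j$, and zero elsewhere. We prove the statement for $v^j$ and all $\gamma\ge\gamma_j=8^{j-k}T^{-2}$, with a constant $A_j\ge1$, by induction on $j$.

For $j=1$, take $\hat v_1=0$ and $\hat v_{i+1}=\hat v_i+2\gamma\mu_i$. Telescoping $\|v^1-\hat v_i\|^2$ gives $\mathrm{Reg}_\gamma(v^1)\le\|g\|^2/(4\gamma)$. So $A_1=1$ works. The inductive step has two parts.

*Short descriptions.* Fix $\delta\in[2\gamma_j,T^2]$, and use the predictor for $v^j$ with $\gamma=\delta/2$. Put $\bar v_t=\mathbf E[v^j\mid\mathcal G_t]$.

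For $t=1,\dots,T$, repeat the following while some $I$ has $|\bar v_t(I)-\hat v(I)|>\delta$. Take the first such $I$, feed the predictor $\pm\mathbf 1_I$ with the sign of this difference, and record $(t,I,\pm)$. Let $N$ be the total number of records.

Record $i$ is made at a stopping time $t_i$ and is determined by $\mathcal G_{t_i}$. Therefore
$$\mathbf E\big[\mathbf 1_{N\ge i}\langle v^j-\hat v_i,\mu_i\rangle\big]=\mathbf E\big[\mathbf 1_{N\ge i}\langle\bar v_{t_i}-\hat v_i,\mu_i\rangle\big]\ge\delta\,\mathbf P(N\ge i).$$
Summing over $i\le n$ gives $(\delta/2)\,\mathbf E\min(N,n)\le2A_j^2/\delta$. Hence $\mathbf EN\le4A_j^2/\delta^2$.

The list of records determines every $\bar v_t$ to within $\delta$ in the sup norm. By (4), each nonzero coordinate of $v^{j+1}$ is a coordinate of some $\bar v_u$ or the minimum of two. So the list determines a vector $h^\delta$ with $\|h^\delta-v^{j+1}\|_\infty\le\delta$, by a rule that does not depend on $g$.

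There are at most $Q=2T^{k+1}$ possible records. Give a list of length $N$ the weight $\pi=(1-T^{-4})(T^4Q)^{-N}$. These weights sum to at most 1. Since $\delta\le T^2$, the realized list satisfies
$$\mathbf E\ln(1/\pi)\le C_kA_j^2\ln T/\delta^2.\tag{5}$$

*Chaining.* Let $\gamma\ge\gamma_{j+1}$. If $\gamma\ge T^2$, the zero predictor has no regret. Otherwise put $\delta_i=2^{-i}T^2$, and let $S$ be the least index with $\delta_S\le\gamma/2$. Then $\delta_S>\gamma/4\ge2\gamma_j$ and $S\le C_k\ln T$.

Set $h^{\delta_0}=0$ and $D_i=h^{\delta_i}-h^{\delta_{i-1}}$. Then
$$\|D_i\|_\infty\le3\delta_i,\qquad \Big\|v^{j+1}-\sum_{i=1}^SD_i\Big\|_\infty\le\gamma/2 .$$

We use the standard bound for exponential weights [4, Chapter 2]. Suppose countably many experts have prior weights summing to at most 1 and gains in $[-\beta,\beta]$. With learning rate $\eta$, the regret after $N$ steps against an expert of weight $\pi$ is at most $\ln(1/\pi)/\eta+\eta\beta^2N/2$.

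At scale $i$, the experts are the pairs of lists whose decoded difference has sup norm at most $3\delta_i$, with product weights. For $i=1$ a single list is used. With $\eta=\gamma/(9S\delta_i^2)$, the regret against $D_i$, of weight $\pi_i$, is at most
$$9S\delta_i^2\ln(1/\pi_i)/\gamma+\gamma N/(2S).$$
Let the new predictor be the sum of the $S$ weighted averages. By (5),
$$\mathbf E\,\mathrm{Reg}_\gamma(v^{j+1})\le C_kS^2A_j^2\ln T/\gamma .$$
So we may take $A_{j+1}^2=C_kA_j^2\ln^3T$. □

Use this predictor in Protocol 2, with $\gamma=A/\sqrt{MT}\ge T^{-2}$. Each stage has at most $MT+T\le2MT$ steps over the horizon, each costing $O(k\ln T)$ bits. The rate is thus at most $C_kM\ln T$.

Fix a stage $j$. Let $\mathcal G_t$ be generated by $\mathcal F_t$, any coins of $p^*$, and the coins of stages $1,\dots,j$ through slot $t$. Let $g$ be any price process for this filtration, with value $v$.

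Step (i) gives $\langle\hat v_i,\nu_i\rangle\le0$, and $\hat\nu_i$ has conditional mean $\nu_i$. So Lemma 4 yields
$$\mathbf E\sum_i\langle v,\hat\nu_i\rangle\le A^2/\gamma+2\gamma MT=3A\sqrt{MT}.$$
For the analysis, feed $(\nu_i-\hat\nu_i)/2$ to a second copy of the predictor. Its $i$-th output is fixed before $\hat\nu_i$ is drawn, so its total gain has mean zero. Hence
$$\mathbf E\sum_i\langle v,\nu_i-\hat\nu_i\rangle\le6A\sqrt{MT}.$$
Let $t_n$ be the slot of the stage-$j$ decision of load $n$, and $x_n$ the total amount it defers. Adding the two bounds and multiplying by $2/M$ gives
$$\mathbf E\sum_n(x_n-x_n^\circ)\big(v(I_n)-g(t_n)\big)\le18A\sqrt{T/M}.\tag{6}$$

Now consider the minimization that defines $p^j$. After merging loads with equal windows, the candidates form a bounded closed convex set in $L^2$, so the minimum is attained. Put $\zeta=d^j-d^{j-1}$ and $\varrho^2=\mathbf E\|\zeta\|^2$. We claim that $\varrho\le18A\sqrt{T/M}$.

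We may assume $\varrho\ge\sqrt{T/M}\ge T^{-1/2}$. Since $|\zeta(t)|\le T$, the process $g=\zeta/\varrho$ is then a price process. Let $d'$ be the aggregate of the candidate that places each $x_n$ optimally against $g$. First-order optimality of $d^j$ gives
$$\varrho=\mathbf E\langle g,d^j-d^{j-1}\rangle\le\mathbf E\langle g,d'-d^{j-1}\rangle .$$
Under $d'$ the deferred energy has expected cost $\mathbf E\sum_nx_nv(I_n)$. Under $d^{j-1}$ it has expected cost at least $\mathbf E\sum_nx_n^\circ v(I_n)$. The earlier decisions agree. So the right side is at most the left side of (6), which proves the claim.

Summing over stages gives $\mathbf E\|d-d^*\|^2\le(18kA)^2T/M$. Choose $M$ of order $B/(C_k\ln T)$ and apply Lemma 1. ■

### A.5 Proofs of Lemmas 2 and 3

*Lemma 2.* Let $a_0(t)$ be the core energy arriving at $t$, and $y(t)$ the core load under $p^*$. Let $a'(t)\ge0$ be i.i.d. with mean $\lambda'$ and variance $s^2$, independent of the core. Add the following rigid loads, listed separately from the core.

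- At $t\le T_0$, energy $4-y(t)$ arrives for slot $t$.
- At $t\le T_0$, energy $2-a_0(t)+y(t)\ge0$ arrives and fills slots $T_0+1,\dots,2T_0$ in order, each to height 2. These amounts total exactly $2T_0$.
- At $t>T_0$, energy 6 arrives for slot $t$.
- At every $t$, energy $a'(t)$ arrives and is spread evenly over $t,\dots,T$.

Then $a(t)=6+a'(t)$. Without the last item, the loads draw 4 in the first $T_0$ slots, 8 in the next $T_0$, and 6 in any remaining slot. Take $b(t)$ to be 4, 0 and 2 respectively, minus $\sum_{\tau\le t}\lambda'/(T-\tau+1)$. Then
$$d^*(t)=8+\sum_{\tau\le t}\frac{a'(\tau)-\lambda'}{T-\tau+1}.$$

At slot $t$, choose any possible continuation of the core, and replace all later $a'(\tau)$ by $\lambda'$. Along this continuation, $p^*$ has constant aggregate load on $t,\dots,T$. Let $q$ be the consumption of the loads arriving after $t$. It is nonnegative, vanishes at $t$, and totals $\lambda(T-t)$. This is the required solution of ODLC-t. ■

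*Lemma 3.* Condition on the past and the shared randomness. Each word $x$ determines a vector $\beta(x)\in[-1,1]^m$, with $\beta_j=2p_j(t)/\overline p_j(t)-1$. Note that $\omega_j=(1-\xi_j\beta_j)/2$. If $X$ is the word sent, Kraft's inequality gives
$$\mathbf E\,2^{-|X|}e^{\langle\xi,\beta(X)\rangle/2}\le\sum_x2^{-|x|}\,\mathbf E\,e^{\langle\xi,\beta(x)\rangle/2}\le e^{m/8}.$$
By Jensen's inequality, $\frac12\mathbf E\langle\xi,\beta(X)\rangle\le m/8+\mathbf E\ell_t\ln2$, and the claim follows. ■

In the next three proofs we build a core and complete it by Lemma 2. A *booking* is a rigid load for one later slot. We then exhibit a random vector $g$, equal to zero wherever it is not specified, and use Lemma 1 with the Cauchy–Schwarz inequality:
$$\text{excess}\ \ge\ \frac{\big(\mathbf E\langle g,d-d^*\rangle\big)^2}{T\,\mathbf E\|g\|^2}.\tag{7}$$
Only flexible loads contribute to $d-d^*$. We call $\langle g,p_n\rangle$ the cost of load $n$. The hypothesis $1\le B\le cT$ lets us assume that $T$ and $T/B$ are large.

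### A.6 Proof of Theorem 3

Let $R=\lfloor T/8\rfloor\ge T/9$, and let $m\le R$ be the least odd integer with $m\ge72B$. Put $u_i=2R+i$ and $u_i'=3R+i$ for $i=1,\dots,R$, reading indices cyclically.

*The core.* At each slot $t\le R$, loads $j=1,\dots,m$ arrive, with energy $1/m$ and windows $\{t,u_t,u'_{t+j}\}$. Draw independent uniform signs $\xi_{t,j}$. If $\xi_{t,j}=1$, a booking of $1/m$ for $u'_{t+j}$ also arrives at $t$.

At slot $R+1$, draw fresh independent uniform signs $g(u_i')$, and put
$$g(u_t)=\operatorname{sign}\sum_{j=1}^m\xi_{t,j}\,g(u'_{t+j}).$$
A booking of $1/R$ then arrives for each of these $2R$ slots that has $g=1$. The bookings reveal all signs to the utility.

The schedule $p^*$ runs load $(t,j)$ at once if $\xi_{t,j}=1$. Otherwise it runs the load in whichever later slot has smaller $g$, taking the earlier one in a tie. At most 2 units arrive per slot, and no schedule draws more than 3. So this is a core.

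*The prices.* Put $g(t)=-1/2$ for $t\le R$, so that $\|g\|^2\le3R$. Let $Y$ be a sum of $m$ independent uniform signs, and let $\rho=\mathbf E|Y|/m$. From $\mathbf EY^2=m$, $\mathbf EY^4\le3m^2$ and Hölder's inequality, $\rho\ge1/\sqrt{3m}$.

Condition on everything through slot $R$. For fixed $t$, the products $\xi_{t,j}g(u'_{t+j})$ are independent uniform signs. So $g(u_t)$ and $g(u'_{t+j})$ have mean zero, and by symmetry their product has mean $\rho\,\xi_{t,j}$. For signs, $\min(x,y)=(x+y+xy-1)/2$. Hence the cheaper later slot of load $(t,j)$ has expected price
$$-\tfrac12+\tfrac12\rho\,\xi_{t,j}.$$

If the load consumes a fraction $\alpha$ at $t$, its expected cost is therefore at least
$$\frac1m\Big(-\frac12+\frac12(1-\alpha)\rho\,\xi_{t,j}\Big),$$
whatever it does later. Equality holds for $p^*$. So the protocol pays at least $\rho\,\omega_{t,j}/(2m)$ more than $p^*$ for this load.

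By Lemma 3, $\mathbf E\sum\omega_{t,j}\ge3mR/8-BT\ge mR/4$. Thus $\mathbf E\langle g,d-d^*\rangle\ge\rho R/8$. By (7), the excess is at least $\rho^2R/(192T)\ge c/B$. ■

### A.7 Proof of Theorem 4

Let $R=\lfloor T/4\rfloor\ge T/5$ and $m=\lceil80B\rceil\le R/16$. Put
$$\Lambda=\Big\lfloor\min\Big\{\sqrt m,\frac R{16m}\Big\}\Big\rfloor,\qquad L=\Big\lfloor\frac{R\Lambda^2}{8m}\Big\rfloor,\qquad J=\Big\lfloor\frac RL\Big\rfloor .$$
Then $\Lambda\ge1$, $R\Lambda^2/(16m)\le L\le R/8$, and $JL\ge R/2$.

*The core.* Divide the first $JL$ slots into $J$ epochs of length $L$. Draw $\kappa$ uniformly from $\{1,\dots,J\}$. A batch arrives in each slot of epochs $1,\dots,\kappa$, and none arrives afterwards. The value of $\kappa$ is not announced in advance.

Call slots $R+1,\dots,2R$ *targets*. Each target $u$ has a counter $W_u$, which is reset to zero at the start of each epoch. A target is *available* if $|W_u|<\Lambda$ and it has been chosen fewer than $4m$ times in all.

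At a batch slot $t$, choose by a fixed rule $2m$ available targets with a common counter value $\theta_t$, and pair them. For each chosen $u$, a load of energy $1/(2m)$ with window $\{t,u\}$ arrives. The two targets of pair $j$ receive the signs $\xi_{t,j}$ and $-\xi_{t,j}$, where $\xi_{t,j}$ is a fresh uniform sign. Each sign is added to the counter of its target.

A target with sign $+1$ gets a booking of $1/(2m)$, and $p^*$ runs its load at once. For a target with sign $-1$, $p^*$ defers the load. The two bounds required of a core hold.

We check that the choice of targets is always possible. There are at most $2mR$ choices in all, so at most $R/2$ targets have been chosen $4m$ times. Each batch raises $\sum_uW_u^2$ by exactly $2m$, so at most $2mL/\Lambda^2\le R/4$ targets have $|W_u|\ge\Lambda$. At least $R/4$ targets are thus available, and at least $R/(8\Lambda)\ge2m$ of them share a value.

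*The prices.* Put $g(t)=\theta_t$ for $t$ in epoch $\kappa$. For a target $u$, let $g(u)$ be $W_u$ at the end of epoch $\kappa$. Then $\|g\|^2\le L\Lambda^2+2mL\le3mL$.

Consider a load with window $\{t,u\}$, and condition on $\kappa$ and on everything through slot $t$. The counters are martingales within an epoch. If $t$ precedes epoch $\kappa$, then $g(u)-g(t)$ has mean zero, so the decision does not affect the expected cost. If $t$ is in epoch $\kappa$, the mean of $g(u)-g(t)$ is the sign just given to $u$. The protocol then pays $\omega/(2m)$ more than $p^*$, where $\omega\ge0$ is the mistake of the load.

Keep only the first load of each pair. Given $\kappa=i$, the run through epoch $i$ has the same law as it has given $\kappa=J$. Averaging over $i$ and applying Lemma 3 given $\kappa=J$,
$$\mathbf E\langle g,d-d^*\rangle\ge\frac1{2mJ}\Big(\frac{3mJL}8-BT\Big)\ge\frac L8,$$
because $BT\le10BJL\le mJL/8$. By (7), the excess is at least
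$$\frac L{192\,mT}\ge\frac{c\Lambda^2}{m^2}\ge c'\min\Big\{\frac1B,\frac{T^2}{B^4}\Big\}.\qquad■$$

### A.8 Proof of Theorem 5

Let $m=\lceil240B\rceil$, $r=1/(2m^2)$ and $\epsilon=1/(4m+4)$. The core consists of $G=\lfloor T_0/(4m+1)\rfloor$ independent copies of a gadget, placed on consecutive stretches of $4m+1$ slots. Note that $Gm\ge T/30$. We number the slots within one stretch.

*The gadget.* At each $t\le m$, interval loads $j=1,\dots,m$ arrive, with deadline $\tau_j=2m+2j$, rate limit $r$, and energy $(t+j-1)r$. Draw independent uniform signs $\xi_{t,j}$. If $\xi_{t,j}=1$, a booking of $r$ for $\tau_j$ also arrives. Put
$$g(t)=4t\epsilon,\qquad \theta_{t,j}=(4t+\xi_{t,j})\epsilon .$$

At slot $m+1$, draw $U$ uniformly from $[0,1]$. Let $Z_j=\#\{t:\theta_{t,j}<U\}$ and $Z=\min_jZ_j$. The thresholds for different $t$ lie in disjoint intervals, so $Z_j\in\{Z,Z+1\}$. Define the remaining prices as follows.

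- Slot $m+1$ has price 1.
- Of the slots $m+2,\dots,2m+1$, the first $Z$ have price 0 and the others price 1.
- The pair $(\tau_j,\tau_j+1)$ has prices $(0,1)$ if $Z_j=Z+1$, and $(1,0)$ otherwise.

Exactly $Z_j+j-1$ slots of $[m+1,\tau_j]$ then have price zero. At slot $m+1$, a booking of $1/(3m)$ arrives for each later slot of price 1, which reveals the prices.

Under $p^*$, load $(t,j)$ draws $r$ at $t$ if $\xi_{t,j}=1$, and draws nothing else in slots $1,\dots,m$. It then uses its cheapest remaining slots. The bounds required of a core hold.

*The cost.* Condition on everything through slot $m$. Suppose that load $(t,j)$ draws $r\alpha_{t'}$ at $t'=t,\dots,m$, and put $x=\sum_{t'}\alpha_{t'}$. Its expected later cost is at least $r\,h(x)$, where $h(x)=\mathbf E(t-x-Z_j)^+$.

The function $h$ is convex, and its slope on $[0,1]$ is $-\mathbf P(Z_j<t)=-\theta_{t,j}$. Also $g(t')>\theta_{t,j}$ for $t<t'\le m$. So the expected cost of the load is at least
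$$r\Big(h(0)+\sum_{t'=t}^m(g(t')-\theta_{t,j})\alpha_{t'}\Big)\ge r\big(h(0)-\epsilon\,\xi_{t,j}\alpha_t\big),$$
with equality for $p^*$. The protocol therefore pays at least $r\epsilon\,\omega_{t,j}$ more.

By Lemma 3, the mistakes in all gadgets total at least $3Gm^2/8-BT\ge Gm^2/4$ in expectation. Hence $\mathbf E\langle g,d-d^*\rangle\ge G\epsilon/8\ge cT/m^2$. Since $\|g\|^2\le T$, inequality (7) gives the theorem. ■

### A.9 Proof of Proposition 2

Fix $t\le T_0$, and suppose that $p^*$ has been followed so far. In both cores there is an order of the remaining slots, known at $t$, such that $p^*$ runs a waiting load at $t$ exactly when $t$ comes first in its remaining window.

- At a batch slot, put first the last slots of the new loads with sign $-1$, then $t$, then all other slots.
- After the batches of Section A.6, order the slots by $g$ and break ties by time.
- After the batches of Section A.7, any order works.

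Plan each waiting load in its first slot in this order. Let $q$ complete the plan to the constant level $d^*(t)$. Then $q(t)=0$, and $q\ge0$ because the core never draws more than 4. The level and the total known energy are the same as in the proof of Lemma 2, so $q$ totals $\lambda(T-t)$.

Set both bounds on the pseudo load equal to $q$. Every optimal solution of ODLC-t is then flat, so its waiting loads have the same aggregate as the plan. They therefore have the same total cost under prices that increase strictly along the order. The plan is the unique cheapest one under such prices, so it is the only optimal solution.

For $t>T_0$, no flexible load remains. Finally, the iterations of [11] converge to the optimal solutions of ODLC-t by [11, Theorem 1]. ■
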